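# Retrieving Around a Random Anchor: Optimal Excess Risk Bounds for Local Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many retrieval-based models predict by fitting a simple model to the training examples found near the query. Basu, Rawat and Zaheer bounded the excess risk of this procedure by three terms: a local approximation error $\varepsilon$, a smoothness term that does not shrink with the sample size, and a local generalization error. Their bound requires noiseless labels, a margin condition and Lipschitz scorers. We show that the smoothness term and all three hypotheses can be removed by retrieving around a random point near the query. In $\mathbb R^d$, on spheres and on the Hamming cube, the excess risk is then at most $\varepsilon$ plus the generalization error, for every bounded loss. In an arbitrary metric space, retrieving the neighbors of a random neighbor gives a dimension-free bound that is minimax optimal up to a universal constant. We also determine the exact approximation error of every geometry, obtain fast rates and an adaptive rule, and prove that no rule confined to the query's own neighborhood has such guarantees.

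## 1 Introduction

A prediction task can be complicated as a whole and simple in each small region. Retrieval-based models exploit this by looking up labeled examples similar to the query and adapting a small model to them. The idea goes back to the local learning of Bottou and Vapnik (1992), and it underlies recent methods for test-time training.

Basu, Rawat and Zaheer (2022), henceforth BRZ, formalized it as *local empirical risk minimization* (local ERM). They assume that a simple class fits the data on every ball of radius $r$, up to an error $\varepsilon$. Their main result, Theorem 3.4 of that paper, bounds the excess risk by (I) the error $\varepsilon$, (II) the variation of the loss between the query and its neighbors, and (III) a local generalization error.

Term (II) arises because the model is trained to be good on average over a ball and is then used at the center. To control it, BRZ assume deterministic labels, a margin condition and Lipschitz scorers. The resulting term is of order $r+r^{\alpha}$, where $\alpha$ is the margin exponent, however well the local class fits and however many examples are retrieved. This leads us to ask: *Is local simplicity alone enough for a retrieval-based model to generalize, and at what rate?*

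We answer this with a small change to the algorithm. We draw a random *anchor* near the query and solve the local ERM around the anchor (Sec. 2.3). Seen from the anchor, the query is an ordinary point of the training ball, and the local fits together form one global ERM. This removes term (II) and the hypotheses behind it (Sec. 3). Lower bounds show that the change is necessary and that the remaining terms are optimal (Sec. 4).

Our contributions are the following:

1. An excess risk bound that needs no smoothness, margin or noise assumption (Thm. 3.2). In homogeneous spaces it consists of terms (I) and (III) alone (Cor. 3.3).
2. The minimax rate over all metric spaces (Cor. 3.4 and Thm. 4.2), and the exact approximation error of each geometry (Thm. 4.1).
3. Fast rates (Thm. 3.5) and a rule that adapts to the radius and the geometry (Thm. 3.6).
4. A sharp account of the original algorithm: term (III) can be deleted from its bound (Prop. 3.7), and term (II) cannot (Prop. 4.3).

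## 2 Problem setup

### 2.1 Multiclass classification

Let $(\mathcal X,\mathrm d)$ be a separable metric space and $\mathcal Y$ a finite label set. The sample $S$ consists of $n$ independent draws from a distribution $\mathsf D$ with input marginal $\mu$. We write $P$ and $P_n$ for integration against $\mathsf D$ and the empirical distribution.

There are two classes of scorers $f:\mathcal X\to\mathbb R^{|\mathcal Y|}$, a simple class $\mathcal F^{\rm loc}$ and a reference class $\mathcal F^{\rm global}$. Their losses $\ell_f(x,y)=\ell(f(x),y)$ are normalized to lie in $[0,1]$. Let $f^*$ minimize $P\ell_f$ over $\mathcal F^{\rm global}$. The excess risk of a predictor $h$ is
$$\mathcal E(h)=P\ell_h-P\ell_{f^*},$$
where the loss of a randomized predictor is averaged over its randomization. Minima are assumed to be attained, and selections and suprema to be measurable. The letters $c$ and $C$ denote universal positive constants.

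### 2.2 Data distributions with local regularity

Fix $r>0$. Let $B_z$ be the closed ball of radius $r$ around $z$, let $m(z)=\mu(B_z)$, and let $R_z(f)=\mathbb E[\ell_f(X,Y)\mid X\in B_z]$.

**Assumption 2.1 (Local regularity).** For every $z\in\mathcal X$ with $m(z)>0$ there is $\phi^*_z\in\mathcal F^{\rm loc}$ with $R_z(\phi^*_z)\le R_z(f^*)+\varepsilon$.

The two approximation conditions of BRZ imply this with $\varepsilon=\varepsilon_{\mathcal X}+\varepsilon_{\rm loc}$. We assume it throughout. The following parameters enter the bounds.

**Retrieved set size.** Let $\mathcal R^z$ consist of the training examples with input in $B_z$. As in BRZ, $N$ and $\delta$ are such that $\mathbb P(|\mathcal R^X|<N)\le\delta$. We also take $\bar N\ge\mathbb E|\mathcal R^X|$.

**Local complexity.** Let $V\ge1$ be such that, for any $k\le n$ examples with inputs in one ball $B_z$,
$$\mathbb E_\sigma\sup_{f\in\mathcal F^{\rm loc}}\sum_{i\le k}\sigma_i\ell_f(x_i,y_i)\le\sqrt{Vk},\tag{1}$$
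where the $\sigma_i$ are independent signs. For the binary zero-one loss, one can take $V$ of the order of the VC dimension.

**Gap of the comparator.** Put $\Delta_f(x)=\mathbb E[\ell_f-\ell_{f^*}\mid X=x]$. Let $a\in[0,1]$ be such that $\Delta_f\ge-a$ for all $f\in\mathcal F^{\rm loc}$. The value $a=1$ is always valid, and $a=0$ is valid when $f^*$ is Bayes optimal.

### 2.3 Retrieval-based classification models

**Centered local ERM.** The rule $\hat h_{\rm cen}$ studied by BRZ minimizes the average loss on $\mathcal R^x$ over $\mathcal F^{\rm loc}$ and evaluates the minimizer at $x$. Their analysis uses the margin $\gamma_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x)$ and the following hypotheses, which our main results do not need.

**Assumption 2.2 (Smoothness).** The loss is an $L_\ell$-Lipschitz function of the margin. For $\mathcal F\in\{\mathcal F^{\rm loc},\mathcal F^{\rm global}\}$, all coordinates of scorers in $\mathcal F$ are $L_{\mathcal F}$-Lipschitz and bounded by $\|\mathcal F\|_\infty$. Some scorer $f^{\rm true}$ with $L_{\rm true}$-Lipschitz coordinates satisfies $\gamma_{f^{\rm true}}(X,Y)>0$ almost surely, and $\mathbb P(\gamma_{f^{\rm true}}(X,Y)\le t)\le c_{\rm true}t^\alpha$ for all $t\ge0$.

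Define
$$M_r(\mathcal F)=2L_\ell\big[L_{\mathcal F}r+(2\|\mathcal F\|_\infty-L_{\mathcal F}r)_+\,c_{\rm true}(2L_{\rm true}r)^\alpha\big]$$
and $\mathcal G(x,y)=\{\ell_f-\ell_f(x,y):f\in\mathcal F^{\rm loc}\}$. BRZ additionally assume that $\mathcal R^X$ is nonempty and that its size is independent of the true margin. Their theorem states
$$\mathbb E\,\mathcal E(\hat h_{\rm cen})\le\underbrace{\varepsilon}_{\rm (I)}+\underbrace{M_r(\mathcal F^{\rm loc})+M_r(\mathcal F^{\rm global})}_{\rm (II)}+\underbrace{2\,\mathbb E\,\mathfrak R_{\mathcal R^X}(\mathcal G(X,Y))+\cdots}_{\rm (III)}.\tag{2}$$
Here $\mathfrak R_{\mathcal R}$ is the empirical Rademacher complexity on $\mathcal R$, and the dots stand for nonnegative deviation terms.

**Anchored local ERM.** An *anchor measure* is a Borel measure $\lambda$ on $\mathcal X$ for which $w(x)=\lambda(B_x)$ is bounded. Put
$$k_z(x)=\mathbf 1\{x\in B_z\}/w(x),$$
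with $k_z(x)=0$ if $w(x)=0$. On a query $x$, the rule $\hat h_\lambda$ takes three steps.

1. Draw $Z$ from $\lambda$ conditioned on $B_x$.
2. Retrieve $\mathcal R^Z$ and compute $\hat f_Z\in\arg\min_{f\in\mathcal F^{\rm loc}}\sum_{(x',y')\in\mathcal R^Z}k_Z(x')\,\ell_f(x',y')$.
3. Output $\hat f_Z(x)$.

The minimizer depends only on $Z$ and $\mathcal R^Z$. If $w(x)=0$, the rule uses a fixed $f_0\in\mathcal F^{\rm loc}$.

As before, each query costs one local ERM. For Lebesgue measure on $\mathbb R^d$ all weights are equal, and the rule just adds uniform noise to the query before retrieval. If the loss is convex in the scores, averaging $\hat f_Z(x)$ over $Z$ gives a deterministic predictor with no larger risk.

## 3 Local empirical risk minimization

Call an assignment $\phi=(\phi_z)_{z\in\mathcal X}$ of members of $\mathcal F^{\rm loc}$ a *field*. Let $h_\phi$ be the predictor that draws $Z$ as above and outputs $\phi_Z(x)$. Define
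$$A(\lambda)=\inf_\phi\mathcal E(h_\phi),\qquad \mathfrak R(\lambda)=\int\mathbb E\sup_{f\in\mathcal F^{\rm loc}}\frac1n\sum_{i\le n}\sigma_ik_z(x_i)\ell_f(x_i,y_i)\,\lambda(dz).$$
The geometry enters through
$$\Phi(\lambda)=\mathbb E\big[\varepsilon\,w(X)+(1-w(X))_++a\,(w(X)-1)_+\big].$$
In particular, $\Phi(\lambda)=\varepsilon$ when $w\equiv1$.

Finally, let $T\subseteq\mathcal X$ be any measurable set on which $w\ge\tau>0$. Put
$$T^+=\{z:\mu(B_z\cap T)>0\},\qquad N_T=\frac{n\tau}{\lambda(T^+)},\qquad \delta_T=\mu(\{w>0\}\setminus T).$$
The number $N_T$ is an effective local sample size. The algorithm does not depend on $T$.

### 3.1 Excess risk bound for anchored local ERM

**Lemma 3.1.** *The predictor $\hat h_\lambda$ minimizes $P_n\ell_{h_\phi}$ over all fields $\phi$, and $\mathbb E\,\mathcal E(\hat h_\lambda)\le A(\lambda)+2\mathfrak R(\lambda)$. With probability at least $1-\zeta$, the same bound holds for $\mathcal E(\hat h_\lambda)$ after adding $\sqrt{2\ln(1/\zeta)/n}$.*

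The deviation term involves the full sample size $n$. Bounding the two remaining terms gives our main result. All proofs for this section are in Appendix B.

**Theorem 3.2.** *For every anchor measure, $A(\lambda)\le\inf_{t>0}\Phi(t\lambda)$ and $\mathfrak R(\lambda)\le\sqrt{V/N_T}+\delta_T$. Consequently,*
$$\mathbb E\,\mathcal E(\hat h_\lambda)\le\inf_{t>0}\Phi(t\lambda)+2\sqrt{V/N_T}+2\delta_T.$$

We apply the theorem to two choices of $\lambda$. The first covers normed spaces, spheres and the Hamming cube with their uniform measures.

**Corollary 3.3 (Perturbed queries).** *If all balls $B_x$ have the same positive $\lambda$-measure, then*
$$\mathbb E\,\mathcal E(\hat h_\lambda)\le\varepsilon+2\,\mathbb E\,\mathfrak R_{\mathcal R^Z}(\mathcal G(X,Y))+\mathbb P(\mathcal R^Z=\emptyset),\tag{3}$$
*with $\mathfrak R_\emptyset=0$. For $\mathcal X=\mathbb R^d$ with any norm and Lebesgue measure,*
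$$\mathbb E\,\mathcal E(\hat h_\lambda)\le\varepsilon+2\sqrt{2\cdot3^d\,V/N}+4\delta.$$
*If also $\mu$ is supported in a ball of radius $\rho$, then $\mathbb E\,\mathcal E(\hat h_\lambda)\le\varepsilon+2\sqrt{V(1+\rho/r)^d/n}$.*

The second choice needs only a metric. Take $n$ even and split $S$ in half. Let $\lambda$ count the inputs of the first half, and fit on the second half. The anchor is now a random neighbor of the query.

**Corollary 3.4 (Neighbors of a neighbor).** *In every separable metric space, this rule satisfies*
$$\mathbb E\,\mathcal E(\hat h_\lambda)\le2(\varepsilon+a)\frac{\bar N}{N}+4\sqrt{\frac VN}+3\delta+3e^{-N/8}.$$
*If regularity holds pointwise, meaning that $\Delta_{\phi^*_z}\le\varepsilon$ on $B_z$ for all $z$, the first term can be replaced by $\varepsilon$.*

**Local polynomial scorers.** Let $\mu$ be any distribution on the unit ball of $\mathbb R^d$, let the loss be Lipschitz, and let $f^*$ be bounded and $\beta$-Hölder on $\mathbb R^d$. Take $\mathcal F^{\rm loc}$ to be the clipped polynomials of degree less than $\beta$. Taylor's theorem gives $\varepsilon=O(r^\beta)$, and $V=O(1)$ because the class has finite pseudo-dimension. With $r=n^{-1/(2\beta+d)}$, Corollary 3.3 gives excess risk $O(n^{-\beta/(2\beta+d)})$ under arbitrary label noise.

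In contrast, term (II) is at least of order $r$ whenever $f^*$ is not constant. For uniform $\mu$, nonempty retrieval requires $r\gtrsim n^{-1/d}$. So (2) cannot go below order $n^{-1/d}$ even for noiseless labels, and the new rate is polynomially smaller when $\beta(d-2)>d$.

**Implications of the excess risk bound.** Inequality (3) keeps term (I) and the Rademacher term of (2), with the same constants and with the retrieved set taken at the anchor. It drops term (II) and Assumption 2.2. The radius therefore needs to be small only to the extent that the local class stops fitting on large balls. For example, if $\varepsilon=0$ at a fixed radius and the support is bounded, our bound is $O(n^{-1/2})$, while (2) does not tend to zero.

### 3.2 Fast rates

Because the local fits form a global ERM, one global noise condition gives fast rates. Nothing is assumed about the noise within individual balls.

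**Theorem 3.5.** *Let $b>0$ and $\theta\in(0,1]$. Suppose that every field has $\mathcal E(h_\phi)\ge0$ and*
$$\int P\big[k_z(\ell_{\phi_z}-\ell_{f^*})^2\big]\,\lambda(dz)\le b\,\mathcal E(h_\phi)^\theta.$$
*Suppose that, on any set of at most $n$ examples in one ball, the loss vectors of $\mathcal F^{\rm loc}$ can be covered in sup norm at scale $\nu\ge0$ by at most $e^H$ of them, where $H\ge1$. Then*
$$\mathbb E\,\mathcal E(\hat h_\lambda)\le2A(\lambda)+\Big(\frac{80\,bH}{N_T}\Big)^{1/(2-\theta)}+\frac{20H}{N_T}+12\nu+4\delta_T.$$

**Polynomial threshold classifiers.** Consider the binary zero-one loss, with $f^*$ the Bayes classifier and $\mu$ arbitrary on the unit ball of $\mathbb R^d$. Let $p(x)=\mathbb P(Y=1\mid X=x)$ be $\beta$-Hölder, with $\mathbb P(|p(X)-\frac12|\le t)=O(t^\alpha)$. The noise condition then holds with $\theta=\alpha/(1+\alpha)$.

Use Lebesgue anchors and thresholded polynomials of degree less than $\beta$. A thresholded Taylor polynomial of $p$ differs from $f^*$ on its ball only where $|p-\frac12|=O(r^\beta)$, so $A=O(r^{\beta(1+\alpha)})$. Moreover $H=O(\ln n)$, $\nu=0$ and $N_T\gtrsim nr^d$. Optimizing $r$ gives
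$$O\big((\ln n/n)^{\beta(1+\alpha)/(\beta(2+\alpha)+d)}\big).$$
This is the exponent found by Audibert and Tsybakov (2007) for densities that are not bounded below. The exponent is theirs. What is new is that it follows from a generic bound for local ERM.

### 3.3 Learning the radius and the anchors

The best anchor measure depends on $\mu$, $\varepsilon$ and $a$. It need not be known when balls have finite VC dimension, as in any subset of Euclidean $\mathbb R^d$, where that dimension is at most $d+1$.

**Theorem 3.6.** *Suppose that the closed balls of all radii form a class of VC dimension at most $v$, with $v\ge1$, and let $n\ge4$ be even. There is one randomized rule $\hat h$, using only the sample, the metric, the loss and $\mathcal F^{\rm loc}$, such that for every $r>0$ and every finite anchor measure $\lambda$,*
$$\mathbb E\,\mathcal E(\hat h)\le\Phi(\lambda)+C\sqrt{\frac{(V+v\ln n)\,\lambda(\mathcal X)\,\mathbb Ew(X)}{n}}.$$
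*Here $\varepsilon$, $V$ and $w$ refer to the radius $r$.*

### 3.4 The centered rule revisited

For the unchanged algorithm, it is the other term of (2) that can be removed.

**Proposition 3.7.** *Under Assumptions 2.1 and 2.2,*
$$\mathbb E\,\mathcal E(\hat h_{\rm cen})\le\varepsilon+M_r(\mathcal F^{\rm loc})+M_r(\mathcal F^{\rm global})+\mathbb P(\mathcal R^X=\emptyset).$$

Under the hypotheses of BRZ the last probability is zero, so this is (2) with all of term (III) deleted. The proof needs only one retrieved example. The benefit of large retrieved sets thus becomes visible only when term (II) is removed.

## 4 Lower bounds

The lower bounds allow the learner to be randomized and to know the space, the marginal and both classes. Proofs are in Appendix C.

We first show that $\Phi^*=\inf_\lambda\Phi(\lambda)$ is exactly what Assumption 2.1 can guarantee on a given geometry. Inputs may contain information that retrieval ignores. We model this by the space $\mathcal X\times[0,1]$ with metric $\max\{\mathrm d(x,x'),r|u-u'|\}$ and marginal $\mu\otimes\mathrm{Unif}[0,1]$. Its $r$-balls are the sets $B_z\times[0,1]$, so retrieval and $\Phi^*$ are unchanged.

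**Theorem 4.1 (Exact approximation error).** *Fix $(\mathcal X,\mathrm d,\mu)$, $r$, $\varepsilon\ge0$, $a\in[0,1]$ and $\omega>0$.*

*(a) Some finitely supported $\lambda$ has $\Phi(\lambda)\le\Phi^*+\omega$. For it, $\mathbb E\,\mathcal E(\hat h_\lambda)\le\Phi^*+\omega+O(\sqrt{V/n})$ on every problem with this geometry and these parameters. The implied constant depends only on $\lambda$.*

*(b) For every $n$ there are a finite label set, classes with $|\mathcal F^{\rm loc}|=1$, and a finite family of distributions on the extended space with parameters $\varepsilon$ and $a$, such that every learner has $\mathbb E\,\mathcal E\ge\Phi^*-\omega$ on one of them under the zero-one loss.*

Next, every term of Corollary 3.4 is needed, including the factor $\bar N/N$.

**Theorem 4.2 (Minimax rate).** *Let $N,V\ge1$, $128N\le\bar N\le n$, $2e^{-N/4}\le\delta\le1$ and $\varepsilon,a\in[0,1]$. On some finite subset of a Euclidean space there are two classes and a family of binary problems with these parameters such that, under the zero-one loss, every learner satisfies*
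$$\mathbb E\,\mathcal E\ge c\,\min\Big\{1,\ (\varepsilon+a)\frac{\bar N}{N}+\sqrt{\frac VN}+\delta\Big\}$$
*on one of them.*

Since $e^{-N/8}\le C/\sqrt N$, the upper and lower bounds agree up to a universal factor throughout this range.

Finally, retrieval must leave the query's own ball.

**Proposition 4.3.** *Let $K\ge1$ and $\omega=2^{-n}+2n/K$. There is a Euclidean set of $2K$ points with uniform marginal, in which all balls $B_x$ have mass above $1/2$, with the following properties. Let $\lambda$ be counting measure.*

*(a) For each $s\in(0,1]$, some problem satisfying Assumption 2.2 has $|\mathcal F^{\rm loc}|=2$, $\varepsilon\le s/K$ and term (II) equal to $s$. On it, $\mathbb E\,\mathcal E(\hat h_{\rm cen})\ge(1-\omega)s$, while $\mathbb E\,\mathcal E(\hat h_\lambda)\le\omega s$.*

*(b) There are four problems with common classes, $|\mathcal F^{\rm loc}|=2$, $\varepsilon\le1/K$ and $a=0$, such that every rule that sees only $x$ and $\mathcal R^x$ has $\mathbb E\,\mathcal E\ge(1-\omega)/2$ on one of them. On all four, $\mathbb E\,\mathcal E(\hat h_\lambda)\le\omega$.*

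Part (a) shows that the coefficient of term (II) in Proposition 3.7 cannot be lowered.

## 5 Related work and discussion

**Retrieval and test-time training.** The closest work is BRZ, whose setting we use. To our knowledge, its conference version (Basu et al., 2023) retains a term of type (II). Basu et al. (2024) study learned retrievers, and Hübotter et al. (2025) analyze test-time training in a sparse linear model. Banerjee and Sarkar (2026) fit neural networks to nearest neighbors. They obtain pointwise optimal regression rates for Hölder exponents up to one, and they pass from the neighbors to the query through a Lipschitz bound on the fitted class. Our bounds concern the integrated risk and avoid that step.

**Overlapping local fits.** Averaging over shifted windows is a classical idea (Scott, 1985; Coifman and Donoho, 1995), and perturbing the query is an instance of it. For localized support vector machines, Meister and Steinwart (2016) use the fact that fits on a partition form a global regularized ERM. Lemma 3.1 extends this observation to fractional covers by balls. Dumpert and Christmann (2018) prove consistency for weighted combinations of fits on overlapping regions. We are not aware of an earlier bound of the form of Corollary 3.4, or of the characterization in Theorem 4.1.

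**Multi-group learning.** This literature seeks one predictor that competes with a class on each of many overlapping groups (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Okoroafor, 2026). Its bounds depend on the complexity of the group family, whereas Theorem 3.2 allows balls of infinite VC dimension. The per-ball guarantee inside the proof of Theorem 3.6 is the sleeping-experts reduction of Blum and Lykouris (2020) and Tosh and Hsu (2022), run with the update of Gaillard et al. (2014). Our addition there is the conversion to a global bound with the optimal approximation term. The proof of Theorem 3.5 uses the offset symmetrization of Liang et al. (2015).

**Conclusion and future direction.** Local regularity suffices for learning, provided that retrieval is centered at a random anchor. Some limitations remain. Corollary 3.3 uses Assumption 2.1 at centers outside the support of $\mu$, and we do not claim that its factor $3^d$ is optimal. When Assumption 2.2 holds and term (II) is very small, Proposition 3.7 can be better than Corollary 3.4. The rule of Theorem 3.6 enumerates $n^{O(v)}$ balls, and an efficient version would be of interest.

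## A Preliminaries

Besides symmetrization and the inequalities of McDiarmid, Hoeffding, Chernoff and Pinsker, we use two standard facts.

**VC classes** (Blumer et al., 1989). A class of sets of VC dimension at most $v$ cuts out at most $(k+1)^v$ subsets of $k$ points. For $k\ge2$ independent draws from $\mu$, the expected supremum of $\mu(B\triangle B')$ over pairs in the class that agree on the draws is at most $Cv\ln k/k$.

**Minimax theorem** (Sion, 1958). Let $L(\lambda,g)$ be affine and continuous in each variable on a product of convex subsets of topological vector spaces, the second of which is compact. Then $\inf_\lambda\max_gL=\max_g\inf_\lambda L$.

Since $x\in B_z$ if and only if $z\in B_x$, Fubini's theorem gives, for bounded $e$,
$$\mathbb E[w(X)e(X)]=\int\!\int_{B_z}e\,d\mu\,\lambda(dz),\qquad \mathbb Ew(X)=\int m\,d\lambda.\tag{4}$$

**Lemma A.1.** *If $e:\mathcal X\to[-a,1]$ satisfies $\mathbb E[we]\le\varepsilon\,\mathbb Ew+\xi$, then $\mathbb Ee\le\Phi(\lambda)+\xi$.*

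*Proof.* Take expectations in $e=we+(1-w)e\le we+(1-w)_++a(w-1)_+$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

For any field,
$$\ell_{h_\phi}(x,y)=\int k_z(x)\,\ell_{\phi_z}(x,y)\,\lambda(dz)+\mathbf 1\{w(x)=0\}\,\ell_{f_0}(x,y)\in[0,1].$$
Hence $P_n\ell_{h_\phi}$ equals $\int P_n(k_z\ell_{\phi_z})\,\lambda(dz)$ plus a term that does not depend on $\phi$. The field $(\hat f_z)$ minimizes the integrand for every $z$, which proves the first claim.

For a fixed field $\phi^\circ$ it follows that
$$\mathcal E(\hat h_\lambda)-\mathcal E(h_{\phi^\circ})\le F:=\sup_\phi(P-P_n)(\ell_{h_\phi}-\ell_{h_{\phi^\circ}}).$$
Moving the supremum inside the integral and symmetrizing for each $z$ gives
$$\mathbb EF\le\int\mathbb E\sup_f(P-P_n)(k_z\ell_f)\,\lambda(dz)\le2\mathfrak R(\lambda).$$
Changing one example changes $F$ by at most $2/n$, so McDiarmid's inequality gives the deviation term. Finally, let $\mathcal E(h_{\phi^\circ})$ tend to $A(\lambda)$. ∎

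### B.2 Proof of Theorem 3.2

**Approximation.** Take the field $\phi^*$ of Assumption 2.1, with $\phi^*_z=f_0$ where $m(z)=0$. Let $e(x)\in[-a,1]$ be the conditional excess loss of $h_{\phi^*}$ at $x$. Then $w(x)e(x)=\int_{B_x}\Delta_{\phi^*_z}(x)\,\lambda(dz)$, including when $w(x)=0$. By Fubini's theorem,
$$\mathbb E[we]=\int m(z)\big(R_z(\phi^*_z)-R_z(f^*)\big)\,\lambda(dz)\le\varepsilon\,\mathbb Ew.$$
Lemma A.1 gives $A(\lambda)\le\Phi(\lambda)$. Rescaling $\lambda$ does not change any $h_\phi$, so $A(\lambda)\le\Phi(t\lambda)$ for all $t>0$.

**Generalization.** Examples outside $T$ contribute at most $\int P(k_z\mathbf 1_{T^c})\,\lambda(dz)=\delta_T$ to $\mathfrak R(\lambda)$.

For the others, fix $z$ and put $c_i=k_z(x_i)\mathbf 1_T(x_i)\in[0,1/\tau]$. Write $c_i=\int_0^{1/\tau}\mathbf 1\{c_i>s\}\,ds$. By (1) and Cauchy–Schwarz,
$$\mathbb E_\sigma\sup_f\sum_i\sigma_ic_i\ell_f(x_i,y_i)\le\int_0^{1/\tau}\sqrt{V\,\#\{i:c_i>s\}}\,ds\le\sqrt{\frac V\tau\sum_ic_i}.$$
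After dividing by $n$ and averaging over the sample, this is at most $\sqrt{VP(k_z\mathbf 1_T)/(n\tau)}$, which vanishes for $z\notin T^+$. Since $\int P(k_z\mathbf 1_T)\,\lambda(dz)\le1$, a second use of Cauchy–Schwarz bounds its integral by $\sqrt{V\lambda(T^+)/(n\tau)}=\sqrt{V/N_T}$. ∎

### B.3 Proof of Corollary 3.3

Normalize so that $w\equiv1$. The joint law of $(X,Y,Z)$ is $\mathbf 1\{x\in B_z\}\,\mathsf D(dx,dy)\,\lambda(dz)$. Given $Z=z$, the test example therefore has law $\mathsf D$ conditioned on $B_z$, and it is independent of $S$. Thus
$$\mathbb E\,\mathcal E(\hat h_\lambda)=\mathbb E[R_Z(\hat f_Z)-R_Z(f^*)]\le\varepsilon+\mathbb E[R_Z(\hat f_Z)-R_Z(\phi^*_Z)].$$

Given $Z=z$ and $|\mathcal R^z|=k\ge1$, the retrieved examples are independent draws from the same conditional law. Let $\hat R_z$ be their average loss. The conditional mean of the last difference is at most $\mathbb E\sup_f(R_z(f)-\hat R_z(f))$. This supremum is unchanged if we subtract the constant $\ell_f(X,Y)$ from each $\ell_f$, so symmetrization bounds it by the Rademacher term in (3). When $k=0$ the difference is at most $1$. This proves (3).

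In $\mathbb R^d$, take $T=\{m\ge N/(2n)\}$. For $x\notin T$, Markov's inequality gives $\mathbb P(|\mathcal R^x|<N)\ge1/2$, so $\delta_T\le2\delta$. A maximal subset of $T$ with pairwise distances above $2r$ has disjoint $r$-balls, and hence has at most $2n/N$ points. The $3r$-balls around these points cover $T^+$. Therefore $N_T\ge N/(2\cdot3^d)$.

For bounded support, take $T=\mathbb R^d$. Then $T^+$ lies in a ball of radius $\rho+r$, so $N_T\ge n(1+\rho/r)^{-d}$. In both cases apply Theorem 3.2 with $\Phi(\lambda)=\varepsilon$. ∎

### B.4 Proof of Corollary 3.4

Given $|\mathcal R^X|=k\ge N$, the count $w(X)$ is hypergeometric with mean $k/2$. Hoeffding's inequality gives
$$\mathbb P(w(X)<N/4)\le\delta':=\delta+e^{-N/8}.$$
Condition on the first half, and apply Theorem 3.2 to the second half with $T=\{w\ge N/4\}$ and $t=4/N$. Both $\lambda(\mathcal X)$ and the sample size equal $n/2$, so $N_T\ge N/4$. Also
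$$\Phi(t\lambda)\le(\varepsilon+a)\,t\,\mathbb Ew(X)+\mu(T^c).$$
Averaged over the first half, $\mathbb Ew(X)$ is at most $\bar N/2$ and $\mu(T^c)$ is at most $\delta'$. This gives the first claim. Under pointwise regularity, use $A(\lambda)\le\varepsilon+\mu(T^c)$ in Lemma 3.1 instead. ∎

### B.5 Proof of Theorem 3.5

Put $g_f=\ell_f-\ell_{f^*}\in[-1,1]$. Fix $z$, and let $\kappa=\tau k_z\mathbf 1_T\in[0,1]$ and $u_f=\kappa g_f$. We first show that, for $\eta\in(0,1]$,
$$\mathbb E\sup_f\big[(P-P_n)u_f-\eta Pu_f^2\big]\le\frac{5H}{\eta n}+6\nu P\kappa.\tag{5}$$
The expression in brackets equals
$$\Big[(P-P_n)u_f-\tfrac\eta3(P+P_n)u_f^2\Big]+\tfrac\eta2\Big[(P_n-P)u_f^2-\tfrac13(P+P_n)u_f^2\Big].$$
Let $q_f$ be either $u_f$ or $u_f^2$, and let $s>0$. Introducing a second sample and swapping pairs at random gives
$$\mathbb E\sup_f\big[\pm(P-P_n)q_f-s(P+P_n)u_f^2\big]\le\frac2n\,\mathbb E\sup_f\sum_i\big(\sigma_iq_f-su_f^2\big)(x_i,y_i).$$
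Since $q_f^2\le u_f^2$, each sum $\Sigma$ on the right has $\mathbb E_\sigma e^{2s\Sigma}\le1$. The expected maximum of $e^H$ such sums is therefore at most $H/(2s)$. Passing to the cover changes $u_f$ by at most $\nu\kappa$ and $u_f^2$ by at most $2\nu\kappa$.

The two parts above thus contribute at most $3H/(\eta n)+\frac{10}3\nu P\kappa$ and $3H/(2n)+\frac83\nu P\kappa$. This proves (5).

As in B.1, for any fixed field $\phi$,
$$\mathbb E\,\mathcal E(\hat h_\lambda)\le\mathcal E(h_\phi)+\mathbb E\int(P-P_n)(k_zg_{\hat f_z})\,\lambda(dz).$$
Points outside $T$ contribute at most $2\delta_T$. For the rest, divide (5) by $\tau$, integrate over $T^+$, and use $u_f^2/\tau\le k_zg_f^2$.

Write $E=\mathbb E\,\mathcal E(\hat h_\lambda)$, $A'=A(\lambda)+2\delta_T+6\nu$ and $H'=H/N_T$. The noise condition and Jensen's inequality give
$$E\le A'+\eta bE^\theta+5H'/\eta\qquad\text{for all }\eta\in(0,1].$$
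Optimizing $\eta$ yields $E\le A'+2\sqrt{5bH'E^\theta}+10H'$. If $E^{2-\theta}\ge80bH'$, the middle term is at most $E/2$, and so $E\le2A'+20H'$. Otherwise $E<(80bH')^{1/(2-\theta)}$. ∎

### B.6 Proof of Theorem 3.6

**The rule.** Split the sample into halves of size $n'=n/2$. For each subset of the first half that is cut out by a ball, keep one such ball $B$, and let $\hat f_B$ be an unweighted ERM on that subset. This gives $M\le(n'+1)^v$ balls.

Let $J=\lceil\log_2n\rceil$. Give weight $W_0(B,\eta)=1$ to each pair with $\eta\in\{2^{-1},\dots,2^{-J}\}$. On a query $x$, the predictor $h_t$ chooses a pair with $x\in B$, with probability proportional to $\eta W_{t-1}(B,\eta)$, and outputs $\hat f_B(x)$. If there is no such pair, it uses $f_0$. On the $t$-th example of the second half, set
$$D_t(B)=\mathbf 1\{x_t\in B\}(\ell_{h_t}-\ell_{\hat f_B})(x_t,y_t),\qquad W_t=W_{t-1}(1+\eta D_t(B)).$$
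The rule $\hat h$ uses $h_t$ for a uniformly random $t\le n'$.

**Risk on one ball.** By construction $\sum_{B,\eta}\eta W_{t-1}D_t=0$, so the total weight stays equal to $MJ$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
$$\sum_tD_t(B)\le\frac{\ln(MJ)}\eta+\eta\sum_t\mathbf 1\{x_t\in B\}.$$
Put $u=v\ln n/n$. Taking expectations over the second half gives
$$\mathbb E\,P[\mathbf 1_B(\ell_{\hat h}-\ell_{\hat f_B})]\le Cu/\eta+\eta\mu(B).$$

Now fix $r$ and $z$, and let $B$ be the kept ball that agrees with $B_z$ on the first half. By Appendix A, $\mathbb E\mu(B\triangle B_z)\le Cu$. Hence, averaging over both halves,
$$\mathbb E\,P[\mathbf 1_{B_z}(\ell_{\hat h}-\ell_{\hat f_B})]\le C\big(u/\eta+\eta\,m(z)\big).$$
If $m(z)>4u$, choose $\eta$ within a factor two of $\sqrt{u/m(z)}$. Otherwise the left side is trivially at most $m(z)\le2\sqrt{u\,m(z)}$. In both cases it is at most $C\sqrt{u\,m(z)}$.

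Since $\hat f_B$ is an ERM on the first-half examples in $B_z$, symmetrization and (1) give
$$\mathbb E\,P[\mathbf 1_{B_z}(\ell_{\hat f_B}-\ell_{\phi^*_z})]\le2\sqrt{Vm(z)/n'}.$$

**Global risk.** Let $e(x)\in[-a,1]$ be the conditional excess loss of $\hat h$, averaged over $S$. We have shown that, for every $z$,
$$\int_{B_z}e\,d\mu\le\varepsilon\,m(z)+C\sqrt{(V+v\ln n)\,m(z)/n}.$$
Integrate against $\lambda$, and use (4), the inequality $\int\sqrt m\,d\lambda\le\sqrt{\lambda(\mathcal X)\,\mathbb Ew}$, and Lemma A.1. ∎

### B.7 Proof of Proposition 3.7

We use the oscillation estimate of BRZ. Fix the test example $(x,y)$. If $\gamma_{f^{\rm true}}(x,y)>2L_{\rm true}r$, almost every example in $B_x$ has label $y$, and its margin under $f\in\mathcal F$ is within $2L_{\mathcal F}r$ of $\gamma_f(x,y)$. Otherwise the two margins differ by at most $4\|\mathcal F\|_\infty$. So for almost every $(x',y')$ with $x'\in B_x$, and all $f\in\mathcal F$,
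$$|\ell_f(x,y)-\ell_f(x',y')|\le\Omega_{\mathcal F}:=2L_\ell\big[L_{\mathcal F}r+(2\|\mathcal F\|_\infty-L_{\mathcal F}r)_+\mathbf 1\{\gamma_{f^{\rm true}}(x,y)\le2L_{\rm true}r\}\big].$$
The margin condition gives $\mathbb E\,\Omega_{\mathcal F}\le M_r(\mathcal F)$.

If $\mathcal R^x$ is nonempty, the centered minimizer $\hat f$ satisfies
$$\ell_{\hat f}(x,y)\le\hat R_x(\hat f)+\Omega_{\mathcal F^{\rm loc}}\le\hat R_x(\phi^*_x)+\Omega_{\mathcal F^{\rm loc}}.$$
Conditionally on this event, the mean of $\hat R_x(\phi^*_x)$ is
$$R_x(\phi^*_x)\le R_x(f^*)+\varepsilon\le\ell_{f^*}(x,y)+\Omega_{\mathcal F^{\rm global}}+\varepsilon.$$
If $\mathcal R^x$ is empty, the excess loss is at most $1$. Average over $(x,y)$. ∎

## C Proofs for Section 4

In each construction, $f^*$ is pointwise optimal within $\mathcal F^{\rm global}$. So regularity also holds in the form used by BRZ, which compares with the best member of $\mathcal F^{\rm global}$ on each ball.

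### C.1 Proof of Theorem 4.1

**Duality.** Let $\lambda$ range over finitely supported nonnegative measures, with the total variation norm. Let $g$ range over $\{-a\le g\le1\}$, a weakly compact convex subset of $L^2(\mu)$. Put
$$L(\lambda,g)=\mathbb E[g+w(\varepsilon-g)]=\mathbb Eg+\int\!\int_{B_z}(\varepsilon-g)\,d\mu\,\lambda(dz).$$
Maximizing pointwise gives $\max_gL=\Phi(\lambda)$. The infimum over $\lambda$ equals $\mathbb Eg$ if
$$\int_{B_z}g\,d\mu\le\varepsilon\,m(z)\qquad\text{for all }z,\tag{6}$$
and equals $-\infty$ otherwise.

By the minimax theorem, some $g$ satisfying (6) has $\mathbb Eg$ equal to the infimum of $\Phi$ over finitely supported measures. By (4) and Lemma A.1, $\mathbb Eg\le\Phi(\lambda)$ for every anchor measure. Hence that infimum is $\Phi^*$, and $\mathbb Eg=\Phi^*$. Part (a) follows from Theorem 3.2 with $T=\{w>0\}$ and $\tau$ the smallest atom of $\lambda$.

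**Construction for (b).** Use the labels $\{0,\dots,K\}$, and divide $[0,1]$ into equal intervals $I_1,\dots,I_M$. For $\sigma\in\{1,\dots,K\}^M$, define a distribution and a classifier $f_\sigma$ at $(x,u)$ as follows.

- If $g(x)\ge0$, $u\le g(x)$ and $u\in I_j$, then $Y=f_\sigma=\sigma_j$.
- If $g(x)\ge0$ and $u>g(x)$, then $Y=f_\sigma=0$.
- If $g(x)<0$, then $f_\sigma=1$, and $Y\in\{0,1\}$ equals $0$ with probability $(1+|g(x)|)/2$.

Let $\mathcal F^{\rm global}=\{f_\sigma\}_\sigma$ and $\mathcal F^{\rm loc}=\{f_0\}$ with $f_0\equiv0$. Under the distribution indexed by $\sigma$ we may take $f^*=f_\sigma$. Then $\Delta_{f_0}\ge-a$ and $\int_0^1\Delta_{f_0}(x,u)\,du=g(x)$. So (6) is exactly Assumption 2.1.

Draw $\sigma$ uniformly. At a test point of the first kind, with probability at least $1-n/M$ no training point has its second coordinate in $I_j$. The learner then errs with probability at least $1-1/K$. At points of the second kind its conditional excess loss is nonnegative, and at points of the third kind it is at least $g(x)$. The average excess risk is thus at least $\mathbb Eg-n/M-1/K$. Take $M$ and $K$ large. ∎

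### C.2 Proof of Theorem 4.2

Every finite graph can be placed in Euclidean space so that its $r$-balls are its closed neighborhoods. To see this, take unit vectors with Gram matrix $I+\eta\,\mathrm{Adj}$ for small $\eta>0$, and rescale so that edges have length $r$.

By Chernoff's bound, a ball of mass at least $2N/n$ receives fewer than $N$ examples with probability at most $e^{-N/4}\le\delta/2$. We give one graph for each term of the bound. The graph for the largest term proves the theorem.

**The term $(\varepsilon+a)\bar N/N$.** Put
$$J=\lceil n/\bar N\rceil,\quad K=\lfloor\bar N/(8N)\rfloor\ge16,\quad a'=\min\{a,\tfrac1{16}\},\quad q=\min\{\tfrac12,\tfrac K2(\varepsilon+a')\}.$$
Take $J$ components, each a clique of $K$ hubs with $2n$ leaves attached to every hub. Spread mass $q$ uniformly over the leaves and mass $1-q$ uniformly over the hubs. Every ball has mass between $1/(2JK)\ge2N/n$ and $1/J\le\bar N/n$. In every ball, the ratio of leaf mass to hub mass is at most $2q/K\le\varepsilon+a'$.

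On hubs let $\mathbb P(Y=1)=(1+a')/2$, and give the leaves arbitrary deterministic labels. Let $\mathcal F^{\rm global}$ consist of all classifiers that predict $0$ on hubs, and let $\mathcal F^{\rm loc}=\{f_0\}$ with $f_0\equiv1$. Then $\Delta_{f_0}=-a'$ on hubs and $0\le\Delta_{f_0}\le1$ on leaves. The mass ratio gives Assumption 2.1.

Each leaf is absent from the sample with probability at least $1/2$. With uniformly random leaf labels, the average excess risk is therefore at least $q/4-a'$. Since $q\ge8a'$, this is at least
$$q/8\ge c\min\{1,(\varepsilon+a)\bar N/N\}.$$

**The term $\sqrt{V/N}$.** Take $\lfloor n/(2N)\rfloor$ disjoint cliques of $v=\lfloor V\rfloor$ vertices, with the uniform marginal. Balls have mass in $[2N/n,4N/n]$. Let both classes contain all classifiers, so that the approximation error and the gap are zero. On one clique, the left side of (1) is at most $\frac12\sqrt{vk}$.

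Give each vertex an independent uniform Bayes label, which is observed correctly with probability $(1+s)/2$, where $s=\frac14\min\{1,\sqrt{v/N}\}$. A vertex has mass at most $4N/(nv)$. Flipping its Bayes label therefore changes the law of the sample by a Kullback–Leibler divergence of at most
$$\frac{4N}{v}\,s\ln\frac{1+s}{1-s}\le\frac{12Ns^2}{v}\le\frac34.$$
By Pinsker's inequality, the learner misses this label with probability at least $(1-\sqrt{3/8})/2>1/6$. Its average excess risk is at least $s/6$.

**The term $\delta$.** Use a graph with no edges. Spread mass $\delta/2$ evenly over $2n$ light vertices, and the remaining mass evenly over $\lfloor n/(4N)\rfloor$ heavy vertices. Each heavy vertex has mass in $[2N/n,8N/n]$, so the conditions on the retrieved set size hold.

Give the vertices uniformly random deterministic labels. Let $\mathcal F^{\rm global}$ contain all classifiers and $\mathcal F^{\rm loc}$ the two constants. The approximation error and the gap are zero, and (1) holds. Each light vertex is unseen with probability at least $1/2$, so the average excess risk is at least $\delta/8$. ∎

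### C.3 Proof of Proposition 4.3

Embed the complete bipartite graph with sides $U$ and $U'$, each of size $K$, as in C.2. A ball consists of its center and the opposite side. Call a center $z$ *typical* if the sample misses $z$ and meets the opposite side. Each fixed center is typical with probability at least $1-n/(2K)-2^{-n}$. The anchor lies opposite the query with probability $K/(K+1)$. So with probability at least $1-\omega$, the anchored rule trains on a nonempty set drawn only from the query's own side.

**(a)** Let every label be the first of two classes, and use the hinge loss $(1-\gamma)_+$. Identify a function $g$ with the scorer $(g/2,-g/2)$, whose margin is $g$. Take $\mathcal F^{\rm global}=\{1\}$ and $f^{\rm true}\equiv1$. Let $\mathcal F^{\rm loc}=\{g_U,g_{U'}\}$, where each function equals $1$ on the side that indexes it and $1-s$ on the other.

Distinct points are at distance at least $r$. We may therefore take $L_{\mathcal F^{\rm loc}}=s/(2r)$ and $L_{\mathcal F^{\rm global}}=L_{\rm true}=0$, with $L_\ell=c_{\rm true}=\alpha=1$. Term (II) then equals $s$, and $\varepsilon=s/(K+1)$.

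At a typical query, the centered rule selects the function indexed by the opposite side and loses $s$. On the event described above, the anchored rule selects the function indexed by the query's side and loses $0$.

**(b)** Use the zero-one loss. Give each side one label, with the two labels independent and uniform. Let $\mathcal F^{\rm global}$ contain these four labelings and $\mathcal F^{\rm loc}$ the two constants. Then $a=0$ and $\varepsilon=1/(K+1)$.

Given that the query $x$ is absent from the sample, the pair $(x,\mathcal R^x)$ is independent of its label. Any rule based on that pair thus errs with probability at least $(1-\omega)/2$. The anchored rule is correct on the event described above. ∎
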